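\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Nearly Tight Bounds on the Approximability of\\ Time Disjoint Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Time Disjoint Walks (TDW), \(k\) trips must cross a digraph with positive integer arc lengths. A trip may postpone its departure, but it cannot stop once it has left, and two trips may never be at one vertex simultaneously. The objective is to minimize the sum or the maximum of the completion times. Bayen, Goodman and Vinitsky proved that min-sum TDW is APX-hard, and obtained approximation ratios of \(\Theta(k/\log k)\) on bounded-degree DAGs and \(\Theta(k)\) in general. They conjectured that the first ratio is close to the best possible.

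We show that the right exponent is \(1/2\). We give a deterministic polynomial-time \(O(\sqrt{k})\)-approximation algorithm on all digraphs, for both objectives at once. Conversely, unless \(\mathrm{P}=\mathrm{NP}\), neither objective can be approximated within \(O(k^{1/2-\epsilon})\) for any fixed \(\epsilon>0\), even on DAGs with unit lengths and max degree \(\Delta\leq3\). The main ingredient of the algorithm is a routing theorem for arbitrary digraphs: if \(q\) trips can each reach a common vertex within length \(L\), and continue from it to their destinations within length \(L\), then all of them can be completed in time \(O(L+q)\).
\end{abstract}

\section{Introduction}
\subsection{Related work}
Time Disjoint Walks asks how quickly \(k\) vehicles can be sent between given pairs of vertices in a network, if they move at a common speed, can wait only before entering the network, and must not meet at a vertex. Bayen, Goodman and Vinitsky~\cite{BGV} proposed it as a relaxation of Disjoint Paths. They showed that the min-sum version is APX-hard on DAGs of max degree three. They also analyzed the algorithm that uses shortest paths and greedy delays, whose ratio is \(\Theta(k/\log k)\) on bounded-degree DAGs and \(\Theta(k)\) if either restriction is dropped. They asked for the gap to be narrowed, and conjectured that the hardness bound can be raised to nearly \(k/\log k\). We know of no later improvement to either bound.

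Several neighboring models have been studied. In the direct routing problem of Busch, Magdon-Ismail, Mavronicolas and Spirakis~\cite{BMMS}, packets also travel without stopping. That work analyzes greedy delays and proves inapproximability by a reduction from coloring, but its hardness result concerns paths that are prescribed in the input. Klobas et al.~\cite{KMMNZ} and Kunz, Molter and Zehavi~\cite{KMZ} study the exact and parameterized complexity of temporally disjoint walks in graphs whose edges change over time. Bhaskar et al.~\cite{trains} study the approximability of routing trains between a single pair of vertices.

Square-root thresholds are familiar from the problem of connecting as many pairs as possible by edge-disjoint paths. On digraphs with \(m\) arcs, it has an \(O(\sqrt m)\)-approximation~\cite{kleinberg} and is NP-hard to approximate within \(m^{1/2-\epsilon}\)~\cite{GKRSY}. On DAGs with \(n\) vertices, the exponent of \(n\) is \(1/2\), by the algorithm of Chekuri, Khanna and Shepherd~\cite{CKS} and the hardness result of Chalermsook, Laekhanukit and Nanongkai~\cite{CLN}. These approximation guarantees depend on the size of the graph. Applied to a time-expanded network, they give no bound in terms of the number of trips.

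\subsection{Contributions}
We determine the approximability of TDW up to a factor of \(k^{\epsilon}\), assuming \(\mathrm{P}\neq\mathrm{NP}\). There are three results.
\begin{itemize}
\item In any digraph, \(q\) trips that can travel to and from a common vertex within length \(L\) can be completed in time \(O(L+q)\) (Theorem~\ref{thm:hub}). Consequently, any \(q\) trips whose shortest paths have length at most \(L\) can be completed in time \(O(L\sqrt q+q)\).

\item Unless \(\mathrm{P}=\mathrm{NP}\), min-sum and min-max TDW have no \(O(k^{1/2-\epsilon})\)-approximation for any fixed \(\epsilon>0\), even on DAGs with unit lengths and \(\Delta\le3\) (Theorem~\ref{thm:hardness}). This strengthens the APX-hardness result of~\cite{BGV}.

\item Both objectives have a deterministic \(O(\sqrt k)\)-approximation on all digraphs (Theorem~\ref{thm:approx}). This improves all the ratios in~\cite{BGV}, and refutes the conjecture made there unless \(\mathrm{P}=\mathrm{NP}\).
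\end{itemize}

We use several ideas from earlier work. The hardness proof is built on the triangular grid and the lexicographic graph products of~\cite{CLN}, where the grid is credited to Chuzhoy. Lemma~\ref{lem:grid} is a version of their product inequality, and we include a proof of the form we need. Our addition is to layer the grid and send many trips down each track, so that delays dominate lengths. In the algorithm, the greedy packing of short paths and the separate treatment of heavily used vertices follow the disjoint paths literature~\cite{kleinberg,CKS}, and the doubling of time horizons is standard for minimum latency~\cite{latency}. The main new ingredient is Theorem~\ref{thm:hub}.

Section~\ref{sec:tdw} defines the problem, and Section~\ref{sec:routing} proves the routing bounds. Section~\ref{sec:prelim} recalls what we need about approximation. Sections~\ref{sec:hardness} and~\ref{sec:alg} contain the hardness result and the algorithm. Section~\ref{sec:conclusions} lists open problems.

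\section{Time Disjoint Walks}\label{sec:tdw}
For integers \(a,b\), let \([a,b]\) be the set of integers from \(a\) to \(b\), and let \([b]:=[1,b]\). Let \(G=(V,E)\) be a digraph with arc lengths \(\lambda:E\to\Z_{\ge1}\), which may be written in binary. We write \(\lambda(W)\) for the length of a walk \(W\), \(\dist(u,v)\) for the distance from \(u\) to \(v\), and \(\Delta\) for the largest total degree. Walks may repeat vertices. Paths and cycles are directed and simple.

A \emph{trajectory} is a walk \(W=(w_1,\dots,w_l)\) together with a starting time \(d\in\Z\). Its \emph{visits} are the pairs
\[
\Big(w_j,\ d+\sum_{i<j}\lambda(w_i,w_{i+1})\Big),\qquad j\in[l].
\]
Two trajectories are \emph{time disjoint} if they have no visit in common. In proofs, we also use trajectories that continue forever in one or both directions of time.

\begin{definition}[Time Disjoint Walks~\cite{BGV}]
An instance consists of \((G,\lambda)\) and \(k\) \emph{trips} \((s_1,t_1),\dots,(s_k,t_k)\) with distinct terminals, where each \(t_i\) is reachable from \(s_i\). A solution gives each trip \(i\) a delay \(d_i\in\Z_{\geq0}\) and a walk \(W_i\) from \(s_i\) to \(t_i\), so that the trajectories \((d_i,W_i)\) are pairwise time disjoint. The \emph{completion time} of trip \(i\) is \(C_i:=d_i+\lambda(W_i)\). \emph{Min-sum TDW} minimizes \(\sum_iC_i\), and \emph{min-max TDW} minimizes \(\max_iC_i\).
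\end{definition}

We write \(C_{(j)}\) for the \(j\)th smallest completion time. A \emph{schedule} is a solution for a subset of the trips, and its \emph{makespan} is its largest completion time. Schedules for disjoint sets of trips can be \emph{concatenated}, by shifting each one to begin after the previous one has ended. A schedule of makespan \(M\) then takes up \(M+1\) time steps.

\section{Routing through a common vertex}\label{sec:routing}
Suppose that many trips can be routed through a vertex \(r\). It is natural to send them to \(r\) along a shortest-path in-tree, let them pass \(r\) one at a time, and send them on along a shortest-path out-tree. This works on a DAG. In general, an outgoing trip may meet an incoming trip at a vertex \(w\). This happens when their times at \(r\) differ by \(\dist(r,w)+\dist(w,r)\).

Let \(X\) be the largest such round-trip distance. Then trips that pass \(r\) more than \(X\) steps apart cannot meet. On the other hand, the graph contains a round trip of length \(X\), and we will park \(\Omega(X)\) trips on its cycles by letting them circulate. A whole batch can therefore arrive before any of its members leaves. Starting a batch every \(O(X)\) steps gives constant throughput, whatever the value of \(X\).

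\subsection{Parking on a chain of cycles}
\begin{definition}[Chains and slots]
A \emph{chain} is a sequence of cycles \(Z_1,\dots,Z_m\) in which \(Z_a\) and \(Z_b\) share a vertex if and only if \(|a-b|\le1\). A \emph{slot} of a cycle \(Z\) is a trajectory that travels around \(Z\) at all times, past and future.
\end{definition}

A cycle \(Z\) has \(\lambda(Z)\) slots, and they are pairwise time disjoint. The times at which a slot visits a given vertex of \(Z\) form a residue class modulo \(\lambda(Z)\).

The union \(K\) of the cycles of a chain is strongly connected, and distances in \(K\) are at most \(\sum_c\lambda(Z_c)\). Moreover,
\begin{equation}\label{eq:separate}
\text{if \(a\le c\le b\), then every walk in \(K\) from \(Z_a\) to \(Z_b\) meets \(Z_c\).}
\end{equation}
Indeed, list \(a\), then the index of a cycle containing each successive arc of the walk, and then \(b\). Consecutive entries differ by at most one, so \(c\) is in the list.

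\begin{lemma}\label{lem:load}
Let \(Z_1,\dots,Z_m\) be a chain with total length \(X\) and union \(K\). Suppose that each trip \(i\) in some set is given a slot of a cycle \(Z_{c(i)}\), and a path \(A_i\) from \(s_i\) whose last vertex \(e_i\) is its only vertex in \(K\). Assume that:
\begin{enumerate}
\item[(i)] the given slots are pairwise time disjoint, and no two indices \(c(i)\) differ by exactly one;
\item[(ii)] each vertex outside \(K\) has the same successor on all paths \(A_i\) that contain it;
\item[(iii)] \(e_i\) lies in \(Z_1\cup\dots\cup Z_{c(i)}\) for every \(i\).
\end{enumerate}
Then there are pairwise time disjoint trajectories in which trip \(i\) follows \(A_i\), reaches \(e_i\) no earlier than time \(-2X\), follows a path in \(K\), joins its slot at a negative time, and stays on the slot forever. The paths and starting times can be computed in polynomial time.
\end{lemma}
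\begin{proof}
Fix a vertex \(z\) of \(Z_m\) and a shortest-path in-tree of \(K\) rooted at \(z\). Let \(R_i\) be \(A_i\) followed by the tree path from \(e_i\) to \(z\). By (ii), two of these paths coincide from any common vertex onward. So for every vertex \(w\) of \(K\) or of some \(A_i\), we may let \(\varphi(w)\) be the remaining length to \(z\) along these paths and the tree. On \(K\), this is the distance to \(z\) within \(K\).

By (iii) and~\eqref{eq:separate}, \(R_i\) meets \(Z_{c(i)}\). Let \(u_i\) be its first vertex on that cycle. We note that
\begin{equation}\label{eq:avoid}
\text{strictly before \(u_i\), the path \(R_i\) avoids \(Z_{c(i)}\) and every \(Z_b\) with \(b\ge c(i)+2\).}
\end{equation}
The second part holds because, by~\eqref{eq:separate}, a prefix of \(R_i\) that ends on such a \(Z_b\) must meet \(Z_{c(i)}\).

Partition \([-X,-1]\) into intervals \(I_m,I_{m-1},\dots,I_1\), from earliest to latest, with \(|I_c|=\lambda(Z_c)\). There is a unique \(y_i\in I_{c(i)}\) such that the slot of trip \(i\) visits \(u_i\) at time \(y_i-\varphi(u_i)\). Let trip \(i\) follow \(R_i\) up to \(u_i\), visiting each vertex \(w\) at time \(y_i-\varphi(w)\), and then follow its slot. It reaches \(e_i\) at time \(y_i-\varphi(e_i)\ge-2X\), and joins its slot at a negative time.

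Every arc \((w,w')\) of \(K\) satisfies \(\varphi(w)\le\lambda(w,w')+\varphi(w')\). Hence every visit \((w,\tau)\) of trip \(i\) satisfies
\[
\tau+\varphi(w)\ge y_i,
\]
with equality until the trip joins its slot.

Suppose that trips \(i\ne j\) share a visit \((w,\tau)\). By (i), at least one of them, say \(i\), has not yet joined its slot at time \(\tau\). Then \(y_i=\tau+\varphi(w)\ge y_j\), so \(c(j)\ge c(i)\). If \(j\) has joined its slot, then \(w\) lies on \(Z_{c(j)}\), which contradicts (i) and~\eqref{eq:avoid}. Otherwise \(y_j=y_i\), and so \(c(j)=c(i)\). The two trips then travel together from \(w\) to the same first vertex of this cycle. Their slots share a visit there, which contradicts (i).
\end{proof}

\subsection{A linear bound on the makespan}
\begin{theorem}\label{thm:hub}
Let \(r\) be a vertex and \(L\ge1\) an integer. Any \(q\) trips with \(\dist(s_i,r)\le L\) and \(\dist(r,t_i)\le L\) have a schedule of makespan \(O(L+q)\), which can be computed in polynomial time.
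\end{theorem}
\begin{proof}
Define
\[
U:=\{w\in V\mid \dist(w,r)\le L,\ \dist(r,w)\le L\},\qquad
X:=\max_{w\in U}\big(\dist(r,w)+\dist(w,r)\big).
\]
Then \(X\le2L\). Fix a shortest-path in-tree to \(r\) and a shortest-path out-tree from \(r\), and number the trips by \([q]\).

If \(X=0\), then \(U=\{r\}\). Send trip \(i\) along the two trees so that it visits \(r\) at time \(L+i\). A vertex other than \(r\) cannot be used both on the way in and on the way out, since it would lie in \(U\). So two trips with a common visit would be at \(r\) at the same time, which is not the case. The makespan is at most \(2L+q\). From now on, assume \(X>0\).

\textbf{Finding a chain}: Let \(v\in U\) attain \(X\). Shortest paths from \(r\) to \(v\) and back form a closed walk of length \(X\) with at most \(2|V|\) arcs. Decompose its multiset of arcs into cycles. Among these, choose a sequence \(Z_1,\dots,Z_m\) with \(m\) as small as possible, such that \(r\in Z_1\), \(v\in Z_m\), and consecutive cycles intersect. By minimality this is a chain, \(m\le2|V|\), and its total length is at most \(X\). Its cycles can be spliced into a closed walk through \(r\) and \(v\), so its total length is exactly \(X\). Let \(K\) be its union.

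The cycles of length at least \(X/(2m)\) have total length at least \(X/2\). Keep those of odd index or those of even index, whichever have the larger total length, and call them \emph{parking cycles}. They are vertex-disjoint and have at least \(X/4\) slots altogether.

\textbf{Forming runs}: Let \(A_i\) be the in-tree path from \(s_i\), up to its first vertex \(e_i\) in \(K\). Let \(B_i\) be the out-tree path to \(t_i\), from its last vertex \(f_i\) in \(K\). These exist because \(r\in K\).

Split the trips into at most \(\lceil4q/X\rceil\) batches, so that the trips of each batch can be given distinct slots of parking cycles. Let \(Z_{c(i)}\) be the cycle assigned to trip \(i\). Split each batch into four \emph{runs}, according to which of \(e_i\) and \(f_i\) lie in \(Z_1\cup\dots\cup Z_{c(i)}\). There are \(R\le16q/X+4\) runs in total.

\textbf{Scheduling one run}: Lemma~\ref{lem:load} applies to the trips of a run and their paths \(A_i\), after numbering the chain backward if necessary. It gives time disjoint \emph{arrival} trajectories.

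Now reverse every arc and negate time. Chains remain chains and slots remain slots, so the lemma also applies to the reversed paths \(B_i\), again with a suitable numbering of the chain. Undoing the reversal gives time disjoint \emph{departure} trajectories. In these, trip \(i\) stays on its slot until a positive time, follows a path in \(K\) that reaches \(f_i\) no later than time \(2X\), and then follows \(B_i\).

Let each trip use its arrival trajectory up to time \(0\) and its departure trajectory afterward. Both agree with its slot from time \(-1\) to time \(1\), so this defines a finite trajectory from \(s_i\) to \(t_i\). These trajectories are pairwise time disjoint. Each trip spends at most \(4X\) time on its slot, and so makes at most \(8m\) full turns of its cycle. Its walk therefore has polynomially many arcs, even when lengths are written in binary.

\textbf{Combining the runs}: Consider a visit \((w,\tau)\) of a trip \(i\) in any run. There are three possibilities.
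\begin{itemize}
\item If \(w\in K\), then \(\tau\in[-2X,2X]\).
\item If \(w\notin K\) and the visit is made along \(A_i\), then \(\dist(w,r)\le L\) and \(\tau+\dist(w,r)\in[-2X,X]\). Indeed, this sum is the time at which the trip reaches \(e_i\), plus \(\dist(e_i,r)\).
\item If \(w\notin K\) and the visit is made along \(B_i\), then symmetrically \(\dist(r,w)\le L\) and \(\tau-\dist(r,w)\in[-X,2X]\).
\end{itemize}
If a vertex receives visits of both the second and the third kind, possibly from different runs, then it lies in \(U\). Its distances to and from \(r\) are then at most \(X\), so all its visits have times in \([-3X,3X]\). In every case, the times of any two visits to the same vertex, over all runs, differ by at most \(6X\). Also, all visits have times in \([-L-2X,L+2X]\).

Number the runs \(0,\dots,R-1\), and shift run \(j\) by \(L+2X+7Xj\). All delays become nonnegative, and different runs have no visit in common. The makespan is at most
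\[
2L+4X+7X(R-1)\le 2L+25X+112q\le52L+112q.\qedhere
\]
\end{proof}

\begin{remark}
In particular, any \(k\) trips in a strongly connected digraph of diameter \(D\) can be completed in time \(O(D+k)\).
\end{remark}

\subsection{Trips without a common vertex}
\begin{proposition}\label{prop:bulk}
Let \(L\geq1\) be an integer. Any \(q\) trips with \(\dist(s_i,t_i)\le L\) have a schedule of makespan \(O(L\sqrt q+q)\), which can be computed in polynomial time.
\end{proposition}
\begin{proof}
Fix a shortest path for each trip, and let \(b:=\lceil\sqrt q\rceil\). While some vertex lies on the paths of at least \(b\) remaining trips, remove those trips and schedule them by Theorem~\ref{thm:hub}. This happens at most \(q/b\le b\) times, so the concatenation of these schedules has makespan \(O(bL+q)\).

The other trips keep their shortest paths, and receive delays greedily as in~\cite{BMMS,BGV}. Each path has at most \(L+1\) vertices, and each vertex lies on fewer than \(b\) of the paths. A vertex of the current path, together with an earlier path through that vertex, rules out at most one delay. Hence some delay in \([0,b(L+1)]\) is always available. This gives one more schedule of makespan \(O(bL)\), which we append.
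\end{proof}

\section{Approximation preliminaries}\label{sec:prelim}
A \emph{\(\rho\)-approximation algorithm} for a minimization problem runs in polynomial time and returns a feasible solution whose cost is at most \(\rho\) times the optimum. We write \(\chi(H)\) for the chromatic number of an undirected graph \(H\). The only external result that our proofs use is the following theorem of Zuckerman, which derandomizes a result of Feige and Kilian~\cite{FK}.

\begin{theorem}[Zuckerman~\cite{zuck}]\label{thm:zuck}
For every \(\delta>0\), it is NP-hard to approximate the chromatic number of an \(M\)-vertex graph within a factor of \(M^{1-\delta}\).
\end{theorem}

\begin{definition}[Lexicographic power]
Let \(H\) be a graph on \([N]\), and let \(p\ge1\). The vertices of \(H^p\) are the words of length \(p\) over \([N]\). Two distinct words are adjacent if, at the first position where they differ, their letters are adjacent in \(H\).
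\end{definition}

Coloring a word by the tuple of the colors of its letters shows that \(\chi(H^p)\le\chi(H)^p\).

\section{Hardness of approximation}\label{sec:hardness}
We build a network of \(n\) tracks, each of length \(O(n)\), and send \(n\) trips down each track. If the input graph has a coloring with few colors, all trips can finish in time not much greater than \(n\). If the average trip finishes well before time \(n^2\), we will recover a large independent set. The difficulty is that trips are free to change tracks.

\subsection{Construction}
Let \(H\) be a graph on \([N]\), let \(p\) be a constant, and put \(n:=N^p\). Identify the vertices of \(H^p\) with \([n]\), in lexicographic order.

For each \(x\in[n]\), create a path \(g_{x,1},\dots,g_{x,6n}\), called \emph{track \(x\)}. The vertex \(g_{x,l}\) has \emph{level} \(l\). For each edge \(xy\) of \(H^p\), put \(l:=n+2(x+y)\) and merge the arcs \((g_{x,l-1},g_{x,l})\) and \((g_{y,l-1},g_{y,l})\) into a single arc, identifying their tails and identifying their heads.

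For all \(x,c\in[n]\), add a source \(s_{x,c}\) of level \(c-1\) with an arc to \(g_{x,c}\), and a destination \(t_{x,c}\) of level \(5n+c+1\) with an arc from \(g_{x,5n+c}\). The trips are the \(k:=n^2\) pairs \((s_{x,c},t_{x,c})\). All arcs have length one.

Every arc raises the level by one, so the digraph is acyclic. A vertex takes part in at most one merger, and merged vertices have levels in \([n+3,5n]\). Hence \(\Delta\le3\). There are at most \(8k\) vertices.

We picture the tracks in a triangular grid of \emph{cells} \((x,y)\), \(1\le y\le x\le n\). The row index \(x\) increases downward, and the column index \(y\) increases to the right. Cell \((x,y)\) consists of the vertices of tracks \(x\) and \(y\) at levels \(n+2(x+y)-1\) and \(n+2(x+y)\). Thus track \(x\) runs right along row \(x\) to the diagonal cell \((x,x)\), and then down column \(x\). An off-diagonal cell \((x,y)\) is a \emph{junction} if \(xy\) is an edge of \(H^p\), and an \emph{overpass} otherwise. A path must go straight through an overpass. Vertex-disjoint paths cannot share a junction or a diagonal cell.

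A \emph{route for \(x\)} is a path from \(g_{x,n}\) to \(g_{x,5n+1}\). Every walk from \(s_{x,c}\) to \(t_{x,c}\) contains one. A route for \(x\) enters the grid from the left in row \(x\), moves only right and down, and leaves through the bottom in column \(x\). It therefore stays in rows at least \(x\) and columns at most \(x\).

\subsection{From disjoint routes to independent sets}
The next lemma adapts the analysis of lexicographic products in~\cite{CLN}.

\begin{lemma}\label{lem:grid}
Given \(\mu\) pairwise vertex-disjoint routes, one can find in polynomial time an independent set of \(H\) whose size \(a\) satisfies \(\mu\le(p+1)N^2a^p\).
\end{lemma}
\begin{proof}
For a word \(w\) of length at most \(p\), let \(J_w\subseteq[n]\) be the interval of words with prefix \(w\). Let \(D_w\) be the triangle of cells whose row and column both lie in \(J_w\). Call \(w\) \emph{active} if one of the given routes visits \(D_w\).

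Suppose that a route for \(x\) visits a cell \((x',y')\) of \(D_w\). Then \(y'\le x\le x'\), so \(x\in J_w\). By monotonicity,
\begin{equation}\label{eq:strip}
\text{the route stays in the rows \(J_w\) before \(D_w\), and in the columns \(J_w\) after \(D_w\).}
\end{equation}
In particular, it enters \(D_w\) from the left and leaves through the bottom.

Fix a word \(w\) of length less than \(p\). The triangle \(D_w\) consists of the triangles \(D_{wu}\), for \(u\in[N]\), and \(\binom N2\) square \emph{blocks} \(J_{wv}\times J_{wu}\), for \(u<v\). Such a block consists entirely of junctions if \(uv\in E(H)\), and entirely of overpasses otherwise.

\textbf{The set \(\{u\mid wu\text{ is active}\}\) is independent}: Let \(wu\) and \(wv\) be active, with \(u<v\). By~\eqref{eq:strip}, a route that visits \(D_{wu}\) crosses the block \(J_{wv}\times J_{wu}\) from top to bottom, and a route that visits \(D_{wv}\) crosses it from left to right. These are different routes, because \(J_{wu}\cap J_{wv}=\emptyset\). They have a cell of the block in common, and that cell must be an overpass. So \(uv\notin E(H)\).

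\textbf{At most \(N^2\) routes visit \(D_w\) but no \(D_{wu}\)}: Let these routes be \(P_1,\dots,P_z\), where \(P_j\) is a route for \(x_j\) and \(x_1<\dots<x_z\). We ignore all other routes in this step.

First, \(P_1,\dots,P_z\) enter \(D_w\) in this order from top to bottom. They enter the grid in this order. In any column to the left of \(D_w\), the cells in the rows \(J_w\) are all overpasses or all junctions, by the definition of \(H^p\). In the first case, each route keeps its row. In the second, the routes occupy disjoint intervals of rows. So each such column preserves their order. The same argument for the rows below \(D_w\) shows that \(P_1,\dots,P_z\) leave \(D_w\) in this order from left to right.

Order each vertical side of a block from bottom to top, and each horizontal side from left to right. Say that \(j\in[z-1]\) is \emph{intact} at a side if \(P_{j+1}\) and \(P_j\) both cross that side, and \(P_j\) is the next route after \(P_{j+1}\) along it. On entering \(D_w\), all but at most \(N-1\) indices \(j\) are intact.

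Suppose that \(j\) is intact at a side through which its two routes enter a block. If the block consists of overpasses, then \(j\) is intact at the opposite side. Suppose it consists of junctions. List the entering routes along the left side and then the top, and list the leaving routes along the bottom and then the right side. The routes use disjoint sets of cells in the block, so by planarity the two lists are equal. Hence \(j\) is intact on leaving, unless \(P_{j+1}\) is the last route on the bottom side and \(P_j\) is the first on the right side. This exception applies to at most one index \(j\) per block.

On leaving a block, each \(P_j\) either enters another block through a common side or leaves \(D_w\). No index \(j\) can be intact on leaving \(D_w\), since \(P_j\) would then be to the right of \(P_{j+1}\). Therefore \(z-1\le(N-1)+\binom N2\), and so \(z\le N^2\).

\textbf{Counting}: Take the largest of the independent sets \(\{u\mid wu\text{ is active}\}\), or a single vertex if all of them are empty. Let \(a\) be its size. There are at most \(a^l\) active words of length \(l\), and hence at most \((p+1)a^p\) in total. Charge each route to a longest word whose triangle it visits. A word of length less than \(p\) is charged at most \(N^2\) times. A word of length \(p\) is charged at most once, since its triangle is a single diagonal cell. This gives the bound.
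\end{proof}

\subsection{The reduction}
\begin{theorem}\label{thm:hardness}
Fix \(\epsilon>0\). Unless \(\mathrm{P}=\mathrm{NP}\), neither min-sum nor min-max Time Disjoint Walks has an \(O(k^{1/2-\epsilon})\)-approximation algorithm, even on DAGs with unit arc lengths, \(\Delta\le3\), and at most \(8k\) vertices.
\end{theorem}
\begin{proof}
Suppose that one of the two problems has such an algorithm. We may assume \(\epsilon<1/2\). Set \(p:=\lceil4/\epsilon\rceil\), so that \(N^2\le n^{\epsilon/2}\). The instance built from \(H\) has polynomial size, and on it the algorithm has ratio \(O(n^{1-2\epsilon})\). We first show how to find an independent set of size \(\Omega(N^\epsilon)\) whenever \(\chi(H)\le N^{\epsilon/2}\).

Along any trajectory in this instance, time minus level is constant. Call this constant its \emph{offset}. Two trajectories share a visit exactly when they share a vertex and have the same offset. A trip \((s_{x,c},t_{x,c})\) with offset \(o\) has delay \(o+c-1\) and completion time \(o+5n+c+1\).

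\textbf{A good solution exists}: Let \(\kappa:[n]\to[0,\chi(H)^p-1]\) be a proper coloring of \(H^p\). Send trip \((s_{x,c},t_{x,c})\) along track \(x\) with offset \(n\kappa(x)+c-1\). The delays are nonnegative. Distinct trips with equal offsets use distinct tracks of the same color, and such tracks are vertex-disjoint. So this is a solution, and all its completion times are at most \(7n\chi(H)^p\le7n^{1+\epsilon/2}\). Under either objective, the algorithm must therefore return a solution whose average completion time is \(O(n^{2-3\epsilon/2})\).

\textbf{Extracting an independent set}: In the returned solution, let \(\mu\) be the largest number of trips with a common offset. A trip with offset \(o\) and completion time \(C\) satisfies \(1\le o+n\le C\). Hence at most \(\mu C\) trips finish by time \(C\), and so \(C_{(j)}\ge j/\mu\) for all \(j\). The average completion time is thus at least \(n^2/(2\mu)\), which gives \(\mu=\Omega(n^{3\epsilon/2})\).

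Trips with a common offset use vertex-disjoint routes. Lemma~\ref{lem:grid} now yields an independent set whose size \(a\) satisfies
\[
a^p\ge\frac{\mu}{(p+1)N^2}=\Omega(n^\epsilon),\qquad\text{that is,}\qquad a=\Omega(N^\epsilon).
\]
Without any assumption on \(\chi(H)\), the procedure still returns a nonempty independent set.

\textbf{Coloring}: Let \(H_0\) be any graph on \(M\) vertices. While at least \(\sqrt M\) vertices are uncolored, apply the procedure to the subgraph they induce, and give the resulting independent set a new color. Then give each remaining vertex its own color.

If \(\chi(H_0)>M^{\epsilon/4}\), we use at most \(M\le M^{1-\epsilon/4}\chi(H_0)\) colors. Otherwise, each subgraph \(H\) that we process has \(N\ge\sqrt M\) vertices and \(\chi(H)\le M^{\epsilon/4}\le N^{\epsilon/2}\). Each independent set then has size \(\Omega(M^{\epsilon/2})\), so we use \(O(M^{1-\epsilon/2})+\sqrt M\) colors. This is at most \(M^{1-\epsilon/4}\) once \(M\) exceeds a constant, and smaller graphs can be colored optimally by exhaustive search. We have approximated the chromatic number within \(M^{1-\epsilon/4}\), so \(\mathrm{P}=\mathrm{NP}\) by Theorem~\ref{thm:zuck}.
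\end{proof}

\section{Approximation algorithm}\label{sec:alg}
\subsection{Algorithm}
Algorithm~\ref{alg:main} works in phases, one for each horizon \(T=1,2,4,\dots\). Phase \(T\) takes up \(O(T\sqrt k)\) time steps. By its end, the algorithm will have scheduled at least as many trips as any solution can finish by time \(T\). For large \(T\), Proposition~\ref{prop:bulk} alone achieves this. For small \(T\), we cannot afford its additive term for all trips, so we first pack trips greedily.

\begin{algorithm}[ht]
\caption{Greedy packing and bulk routing, with doubling horizons.}\label{alg:main}
\begin{algorithmic}[1]
\Require a TDW instance with \(k\) trips
\Ensure a solution \(S\)
\State \(h\gets\lceil\sqrt k\rceil\); \(T\gets1\); \(S\gets\) the empty schedule
\While{some trip is not in \(S\)}
  \If{\(T\le h\)}
    \For{each of \(h\) rounds}
      \State \(Y\gets\) the empty schedule
      \For{each trip \(i\) not in \(S\)}
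        \State if possible, add \(i\) to \(Y\) with completion time at most \(T\), keeping \(Y\) time disjoint\label{line:greedy}
      \EndFor
      \State concatenate \(Y\) to \(S\)
    \EndFor
  \EndIf
  \State \(Q\gets\) the set of trips \(i\) not in \(S\) with \(\dist(s_i,t_i)\le T\)\label{line:eligible}
  \State schedule any \(\min(|Q|,h(T+1))\) trips of \(Q\) by Proposition~\ref{prop:bulk}, and concatenate to \(S\)\label{line:bulk}
  \State \(T\gets2T\)
\EndWhile
\State \textbf{return} \(S\)
\end{algorithmic}
\end{algorithm}

Line~\ref{line:greedy} leaves the trajectories already in \(Y\) unchanged. To carry it out, form the time-expanded digraph on \(V\times[0,T]\), with an arc from \((u,\tau)\) to \((v,\tau+\lambda(u,v))\) for each \((u,v)\in E\) whenever both times are in range. Delete the visits of \(Y\), and search for a path from a copy of \(s_i\) to a copy of \(t_i\). This takes polynomial time because \(T\le h\).

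Once \(T\) is at least \(h\) and at least every \(\dist(s_i,t_i)\), line~\ref{line:bulk} schedules all remaining trips. The number of phases is therefore polynomial in the input size, and so is the running time. The output is a concatenation of schedules, so it is feasible.

\subsection{Analysis on general digraphs}
\begin{theorem}\label{thm:approx}
There is an absolute constant \(\gamma\) with the following property. On any TDW instance, let \(C_i\) be the completion times produced by Algorithm~\ref{alg:main}, and let \(C^*_i\) be those of any solution. Then
\[
C_{(j)}\le\gamma\sqrt k\cdot C^*_{(j)}\qquad\text{for every }j\in[k].
\]
In particular, Algorithm~\ref{alg:main} is an \(O(\sqrt k)\)-approximation algorithm for both min-sum and min-max Time Disjoint Walks on all digraphs.
\end{theorem}
\begin{proof}
\underline{Length of a phase}: The greedy rounds of phase \(T\) take up at most \(h(T+1)\) time steps. Line~\ref{line:bulk} schedules \(q\le\min(k,h(T+1))\) trips, with makespan \(O(T\sqrt q+q)=O(hT)\). Since the horizons double, all trips scheduled by the end of phase \(T\) finish by time \(O(hT)\).

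\underline{Progress in a phase}: Let \(F_T:=\{i\mid C_i^*\le T\}\). We claim that at least \(|F_T|\) trips have been scheduled by the end of phase \(T\). Let \(u\) be the number of trips of \(F_T\) that are still unscheduled at line~\ref{line:eligible} of that phase. We first show that
\begin{equation}\label{eq:left}
u\le h(T+1).
\end{equation}
If \(T>h\), this follows from \(u\le k\le h^2\). Otherwise, consider any greedy round of the phase. Each of the \(u\) trips was rejected in that round. So its trajectory in the comparison solution shares a visit with \(Y\), taken before \(Y\) is shifted. These \(u\) visits are distinct, because the comparison solution is time disjoint. Each trajectory of \(Y\) has at most \(T+1\) visits, so the round schedules at least \(u/(T+1)\) trips. The \(h\) rounds schedule disjoint sets of trips, so \(hu/(T+1)\le k\le h^2\). This proves~\eqref{eq:left}.

All \(u\) trips belong to \(Q\). By~\eqref{eq:left}, line~\ref{line:bulk} therefore schedules at least \(u\) new trips. At least \(|F_T|-u\) trips were scheduled before that line, and the claim follows.

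\underline{Comparison}: Given \(j\), let \(T\) be the smallest power of two with \(T\ge C^*_{(j)}\). Then \(|F_T|\ge j\), and \(T<2C^*_{(j)}\) because \(C^*_{(j)}\geq1\). At least \(j\) trips are scheduled by the end of phase \(T\), and this also holds if the algorithm stops earlier. Hence \(C_{(j)}=O(hT)=O(\sqrt k)\cdot C^*_{(j)}\). Summing over \(j\) gives the min-sum guarantee, and taking \(j=k\) gives the min-max guarantee.
\end{proof}

\begin{remark}
The same solution is an \(O(\sqrt k)\)-approximation for every monotone symmetric norm of the completion times. Also, \(k\le|V|\) in every instance, while \(|V|\le8k\) in Theorem~\ref{thm:hardness}. So unless \(\mathrm{P}=\mathrm{NP}\), the exponent \(1/2\) is also optimal when the ratio is measured in terms of the number of vertices.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
Min-sum and min-max Time Disjoint Walks can be approximated within \(O(\sqrt k)\) on every digraph. Unless \(\mathrm{P}=\mathrm{NP}\), no smaller exponent is possible, even on DAGs of max degree three. Acyclicity and bounded degree thus help the greedy algorithm of~\cite{BGV}, but they do not change the best achievable exponent.

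Our bounds leave room for lower-order improvements, and we do not know whether a ratio of \(o(\sqrt k)\) can be achieved. The proof of Theorem~\ref{thm:hub} relies on walks that repeat vertices, as the definition of TDW allows. It would be interesting to know the approximability on general digraphs when every trip must follow a simple path. Finally, our reduction depends on the directions of the arcs, and it leaves open whether undirected networks admit a much better ratio.

\end{document}
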